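\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pl}{\underline{p}}
\newcommand{\pu}{\overline{p}}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title[The price of dependent inactive variables]{The price of dependent inactive variables when minimizing a nonparametric regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the minimum and the minimizer of a regression function of $d$ variables from $n$ passive observations with Gaussian noise. The function depends on $r$ unknown active variables, in which it is $\beta$-H\"older ($\beta\geq2$) and globally strongly convex, with a Lipschitz gradient. Adam, Giulini and L\'evy-Leduc nearly attained the rates of an oracle knowing the active variables, assuming in particular that all $d$ variables have a nondegenerate joint density. We find the minimax rates when this is assumed of the active variables only. For fixed $d$, they are the oracle rates with $r$ replaced by $r+k(\beta-2)/2$, where $k=\min(r,d-r)$ for the minimum and $k=\min(r-1,d-r)$ for the minimizer in a cube. For $d\geq2r$, the rate for the minimum is thus $n^{-2/(4+r)}$ however smooth the function is. We also find the dependence on $d$ when $r$ is fixed ($r\geq2$ for the minimizer) and $\log d\leq n^{1-\gamma}$ for some $\gamma>0$. In that range and for $\beta>2$, a lower bound of order $\log(nd)/n$ on the joint density of the active variables and any one other variable restores the oracle rates, and no smaller order does.
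\end{abstract}

\keywords{passive design, minimization of a function, active variables, concurvity, minimax lower bound}

\maketitle

\section{Introduction}

Suppose that we observe
\begin{equation}\label{eq:model}
y_i=f(x_i)+\xi_i,\qquad f(x)=g(Wx)=g(x_J),\qquad i\in\{1,\dots,n\},
\end{equation}
where the $x_i=(x_i^{(1)},\dots,x_i^{(d)})$ are i.i.d.\ with an unknown law $P$, called the design, and the $\xi_i$ are noise variables. The set $J\subset\{1,\dots,d\}$ of \emph{active} variables is unknown and has $r<d$ elements. We write $x_S=(x^{(j)})_{j\in S}$, and $W$ is the matrix extracting $x_J$. The unknown function $g$ is strongly convex and $\beta$-H\"older with $\beta\geq2$. We wish to estimate the minimum $f^*$ of $f$ and a point $x^*$ where it is attained, with the losses $|\hat f^*-f^*|$ and $\|W(\hat x-x^*)\|^2$.

When the $x_i$ can be chosen sequentially, this problem goes back to \citet{KW}, and the optimal exponents are free of the dimension \citep{PT}. They are not under the passive design considered here. If $J$ is known, the optimal rates for the minimizer and the minimum are
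\begin{equation}\label{eq:oracle}
n^{-\frac{2(\beta-1)}{2\beta+r}}\qquad\text{and}\qquad n^{-\frac{\beta}{2\beta+r}}.
\end{equation}
See \citet{T90} for the minimizer with a known design, and \citet{AGT} for both problems with an unknown design, up to logarithmic factors in some cases. We call \eqref{eq:oracle} the oracle rates. All that the oracle needs from $P$ is that $x_J$ has a density bounded above and below.

\citet{AGL} obtained the oracle rates, up to logarithmic factors, without knowing $J$. They first recover $J$ by the method of \citet{BL}, and they assume that the whole vector $x$ has a density bounded above and below near the search domain. Work on variable selection always needs some restriction on how inactive variables depend on active ones; see \citet{CD} for smooth functions and \citet{XCL} for convex ones, the finite-sample analysis of the latter assuming that the two groups are independent. Indeed, $J$ is not identifiable if an active variable is duplicated. Yet a duplicate does no harm to minimization, since both copies can be given the same value. One may therefore hope that the joint density assumption is only needed by the selection step, and that the oracle rates hold under the oracle's own assumption.

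We show that this is false for $\beta>2$. The obstacle is an approximate nonlinear relation between variables, known as concurvity in additive models \citep{BHT}. For example, let $r=1$, $d=2$, let $x^{(1)}=v$ be standard Gaussian, and put
\[
x^{(2)}=v\sqrt{1-\varepsilon/\max(v^2,2\varepsilon)},\qquad f_0(x)=(x^{(1)})^2,\qquad f_1(x)=(x^{(2)})^2+\varepsilon .
\]
Each variable has a density which is locally bounded above and below, uniformly in $\varepsilon\leq1$. The two functions agree on the design unless $|v|<\sqrt{2\varepsilon}$, and then they differ by at most $\varepsilon$. They cannot be told apart reliably if $n\varepsilon^{5/2}\leq1$. So the minimum cannot be estimated faster than $n^{-2/5}$, although both functions are quadratic.

Our main results give the minimax rates under the assumptions of Section \ref{sec:ass}, which include Gaussian noise, strong convexity on all of $\R^r$ and a cubic search domain. Each active variable that can be exchanged for a proxy counts as $\beta/2$ variables in \eqref{eq:oracle}. Up to $\min(r,d-r)$ variables can be exchanged for the minimum, and up to $\min(r-1,d-r)$ for the minimizer. For $\log d\leq n^{1-\gamma}$, and $r\geq2$ in the case of the minimizer, we also determine the dependence on $d$ and how much nondegeneracy removes the loss. This polynomial loss may be compared with the logarithmic price of an unknown orientation in pointwise estimation; see \citet{Ser} and the references there.

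Section \ref{sec:method} presents the estimators and the assumptions, and Section \ref{sec:results} states the results. They are proved in Section \ref{sec:proofs}, with the help of the lemmas of Section \ref{sec:lemmas} and of the Appendix.

\section{Description of the method}\label{sec:method}

Since $J$ may not be identifiable, we do not try to recover it. We minimize in every small set of variables, and then compare the results by tests.

Let $\Theta_s=[-1,1]^s$, let $\Theta_s'$ be the set of points at Euclidean distance at most $1$ from $\Theta_s$, and let $|E|$ be the volume of a set $E$. The search domain is $\Theta_d$. Fix $\beta\geq2$, $0<\alpha<M$ and $L>0$, with $L\geq M$ if $\beta=2$, and let $\ell$ be the largest integer strictly smaller than $\beta$. We denote by $\cC_s$ the convex set of all $\ell$ times differentiable $G:\R^s\to\R$ which are $\alpha$-strongly convex, have an $M$-Lipschitz gradient, and whose partial derivatives of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$.

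The method uses an upper bound $\bar r$ on $r$, but not $r$ itself. A \emph{candidate} is a nonempty set $S\subset\{1,\dots,d\}$ with $s=\#S\leq\bar r$. There are at most $d^{\bar r}$ candidates. Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants depending only on $\beta,L,\alpha,M,\bar r$ and on the parameters $\sigma,\pl,\pu$ of Section \ref{sec:ass}. They may change from line to line. For $n<n_0$ all estimators are set to zero.

\subsection{Minimization for each candidate}\label{sec:pilot}

The first $N=\lfloor n/2\rfloor$ observations are kept for the tests. Put $n_1=\lfloor n/4\rfloor$ and $\varrho=1-\alpha/M$. From the other observations, form one block of size $n_1$ and disjoint blocks of sizes $m_t=\lfloor(1-\varrho)\varrho^tn_1\rfloor$ for $t=0,\dots,t_n$, where $t_n$ is the last index with $m_t\geq1$.

For a candidate $S$, start from $z=0\in\R^s$. For $t=t_n,\dots,0$, replace $z$ by the projection on $\Theta_s$ of $z-M^{-1}\widehat{\nabla g}(z)$, where $\widehat{\nabla g}(z)$ is the local polynomial estimate of the Appendix, computed from the pairs $(x_{i,S},y_i)$ of block $t$. Call the final point $\hat z_S$. With the remaining block, compute the local polynomial estimate of the value at $\hat z_S$, truncate it at $\pm M(1+2\bar r)$, and call it $\hat g_S$. This step is a variant of the descent of \citet{AGT}, with growing batches as in \citet{FS}.

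\subsection{Comparison of the candidates}\label{sec:tests}

A \emph{tube} is a subset of $\R^s$ of the form
\[
\{(u,v):\ \|u-u_0\|\leq a,\ \|v-V(u)\|\leq b\},
\]
where $(u,v)$ is any splitting of the coordinates into two groups, possibly empty, and $V$ is a polynomial map of degree at most $\ell$. Balls are tubes. By convention, $\R^0$ is a point of volume $1$. A candidate $S$ is \emph{admissible} if every tube $E\subset\Theta_s'$ with $|E|\geq(\log n)^2/n$ satisfies
\begin{equation}\label{eq:adm}
\tfrac12N\pl\,|E|\leq\#\{i\leq N:\ x_{i,S}\in E\}\leq2N\pu\,|E| .
\end{equation}

Let $\delta_s=n^{-1/(2\beta+s)}$. For an admissible $S$ and a level $l\in\{1,2,\dots\}$, let $H_{S,l}\subset\R^N$ be the closure of the set of vectors $(G(x_{i,S}))_{i\leq N}$, where $G\in\cC_s$ satisfies
\begin{equation}\label{eq:H}
\|\nabla G(\hat z_S)\|\leq\min(l\delta_s^{\beta-1},\alpha/8),\qquad|G(\hat z_S)-\hat g_S|\leq l\delta_s^\beta .
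\end{equation}
This set is convex and compact. We take it to be empty if $S$ is not admissible.

For each pair of disjoint nonempty sets $H_{S,l}$, $H_{S',l}$, fix closest points $a\in H_{S,l}$ and $a'\in H_{S',l}$. We say that $S$ \emph{beats} $S'$ at level $l$ if $(y_i)_{i\leq N}$ is strictly closer to $a$ than to $a'$. The candidate $S$ is \emph{accepted} at level $l$ if $H_{S,l}$ is nonempty and $S$ beats every $S'$ for which $H_{S',l}$ is nonempty and at distance at least $\tau_l$ from $H_{S,l}$, where
\[
\tau_l^2=8\sigma^2\log(d^{\bar r}l^4).
\]
Let $l(S)\leq\infty$ be the first level from which $S$ is always accepted. Let $\hat S$ minimize $l(S)$ over all candidates, and let $\hat S_j$ minimize it over those containing $j$, with ties broken in a fixed order. Our estimators are
\begin{equation}\label{eq:est}
\hat f^*=\hat g_{\hat S},\qquad\hat x^{(j)}=\hat z_{\hat S_j}^{(j)},\quad j=1,\dots,d,
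\end{equation}
where the coordinates of $\hat z_S$ are indexed by $S$. Different coordinates of $\hat x\in\Theta_d$ may thus come from different candidates.

The tests between convex sets are those of \citet{GJN}. Selection by pairwise tests follows \citet{Bir} and \citet{JN21}, and the use of levels is in the spirit of \citet{Lep}. \citet{CL} and \citet{JN18} give general theories of estimation over unions of convex sets. What has to be found here is the distance between these sets, and this is done in Lemma \ref{lem:sep}.

\subsection{Assumptions}\label{sec:ass}

\begin{itemize}
\item[\textbf{(A1)}] \textbf{Regularity.} The function $g$ belongs to $\cC_r$, its minimizer $z^*$ lies in $\Theta_r$, and $|g(z^*)|\leq M$.
\item[\textbf{(A2)}] \textbf{Noise.} The $\xi_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of the $x_i$.
\item[\textbf{(A3)}] \textbf{Active variables.} On $\Theta_r'$, the vector $x_J$ has a density with values in $[\pl,\pu]$, where $0<\pl\leq\pu<\infty$.
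\item[\textbf{(A4)}] \textbf{Inactive variables.} For a given $\nu\in[0,1]$, every $j\notin J$ and every Borel set $E\subset\Theta_{r+1}'$, we have $P\big((x_J,x^{(j)})\in E\big)\geq\nu|E|$.
\end{itemize}
For $\nu=0$, (A4) is void and the inactive variables are arbitrary. A joint density bounded below near $\Theta_d'$, as in \citet{AGL}, gives (A4) with some $\nu>0$. The estimators do not use $\nu$.

\section{Theoretical results}\label{sec:results}

We assume (A2) throughout. Let $\cM(d,r,\nu)$ be the set of triples $(P,J,g)$ satisfying (A1), (A3) and (A4). Both $d>r$ and $\nu$ may depend on $n$. Define
\begin{equation}\label{eq:rate}
r_k=r+\frac{k(\beta-2)}2,\qquad
\psi(a,k,c)=n^{-\frac a{2\beta+r}}+\min\big(1,de^{-cn\nu}\big)\left(\frac{\log d}n\right)^{\frac a{2\beta+r_k}} .
\end{equation}
The lower bounds need the class of designs not to be too narrow, namely
\begin{equation}\label{eq:room}
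\max(\pl,\,1/\pu,\,\nu)\leq\varepsilon_r,
\end{equation}
where $\varepsilon_r>0$ depends only on $r$. All infima are over all estimators.

\begin{theorem}\label{thm:x}\textbf{Rate for the minimizer.}
Let $k=\min(r-1,d-r)$.

(i) The estimator $\hat x$ of \eqref{eq:est} satisfies
\[
\sup_{\cM(d,r,\nu)}\E\|W(\hat x-x^*)\|^2\leq C\,\psi(2\beta-2,k,c).
\]

(ii) If $r\geq2$, \eqref{eq:room} holds and $\log d\leq n^{1-\gamma}$ for some $\gamma\in(0,1)$, then
\[
\inf_{\tilde x}\sup_{\cM(d,r,\nu)}\E\|W(\tilde x-x^*)\|^2\geq c'\,\psi(2\beta-2,k,C'),
\]
where the positive constants $c'$ and $C'$ may also depend on $\gamma$.
\end{theorem}

\begin{theorem}\label{thm:f}\textbf{Rate for the minimum.}
Let $k=\min(r,d-r)$.

(i) The estimator $\hat f^*$ of \eqref{eq:est} satisfies
\[
\sup_{\cM(d,r,\nu)}\E|\hat f^*-f^*|\leq C\,\psi(\beta,k,c).
\]

(ii) If \eqref{eq:room} holds and $\log d\leq n^{1-\gamma}$ for some $\gamma\in(0,1)$, then
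\[
\inf_{\tilde f}\sup_{\cM(d,r,\nu)}\E|\tilde f-f^*|\geq c'\,\psi(\beta,k,C'),
\]
where the positive constants $c'$ and $C'$ may also depend on $\gamma$.
\end{theorem}

Both theorems are proved in Sections \ref{sec:lower} and \ref{sec:upper}. For $\nu=0$ the bounds match up to a constant factor. If moreover $d\geq2r$, the minimax rates for the minimizer and the minimum are, under the conditions of parts (ii),
\[
\left(\frac{\log d}n\right)^{\frac{4(\beta-1)}{(r+3)\beta+2}}\qquad\text{and}\qquad\left(\frac{\log d}n\right)^{\frac2{4+r}} .
\]
Smoothness beyond $\beta=2$ is then useless for the minimum. For the minimizer, the exponent stays below $4/(r+3)$, whereas the oracle exponent tends to $1$ as $\beta\to\infty$. In the case $r=1$, Theorem \ref{thm:x}(i) gives the oracle rate for fixed $d$, and Step 1 of Section \ref{sec:lower} shows that it is optimal.

\begin{remark}
Let $\beta>2$ and assume the conditions of parts (ii). By \eqref{eq:rate}, the oracle rates are attained if $\nu\geq C\log(nd)/n$, and are missed by a power of $n$ if $\nu\leq c\log(nd)/n$, with $c$ also depending on $\gamma$. So the density lower bound of \citet{AGL} is needed only for $r+1$ variables at a time, and it may be as small as $\log(nd)/n$ in order, but no smaller.
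\end{remark}

The next result shows that nondegeneracy of all groups of $r$ variables is not enough. It also shows that the loss persists when $P$ is known, when only two active sets are possible, and when the variables are smoothly related.

\begin{theorem}\label{thm:two}\textbf{Smooth proxies.}
Assume \eqref{eq:room}. Fix $d$ and integers $1\leq k\leq\min(r,d-r)$ and $1\leq q\leq\beta-1$, and put $r'=r-k+k\beta/(q+1)$. For every $n$ there are two triples $(P,J_0,g_0)$ and $(P,J_1,g_1)$ in $\cM(d,r,0)$ with the following properties, in which the constants may depend on $d$ but not on $n$.

(a) Any $r$ of the $d$ variables have a density bounded above and below on $\Theta_r'$. They determine the other variables through a smooth map with bounded derivatives of orders $1,\dots,q$.

(b) Every estimator $\tilde f$ satisfies $\E|\tilde f-f^*|\geq cn^{-\beta/(2\beta+r')}$ for one of the two triples.

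(c) If $k<r$, every estimator $\tilde x$ satisfies $\E\|W(\tilde x-x^*)\|^2\geq cn^{-2(\beta-1)/(2\beta+r')}$ for one of the two triples.
\end{theorem}

Here $r'=r_k$ for $q=1$, and $r'>r$ whenever $q<\beta-1$. When $k=r$, the functions $g_0$ and $g_1$ built in Section \ref{sec:two} are fixed quadratic forms plus a constant. Knowing $J$, one could estimate this constant at the rate $n^{-1/2}$. Without that single bit of information, no rate faster than $n^{-2/(4+r)}$ is possible for $q=1$.

The designs above depend on $n$. The oracle rates can also fail when the constants are allowed to depend on the design.

\begin{theorem}\label{thm:fixed}\textbf{A design that does not depend on $n$.}
Assume \eqref{eq:room}, and fix $d$ and $2\leq k\leq\min(r,d-r)$. There is a design $P$ such that, for infinitely many $n$,
\[
\inf_{\tilde f}\sup_{J,g}\E|\tilde f-f^*|\geq cn^{-\frac\beta{2\beta+r_{k-1}}}
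\quad\text{and, if $k<r$,}\quad
\inf_{\tilde x}\sup_{J,g}\E\|W(\tilde x-x^*)\|^2\geq cn^{-\frac{2(\beta-1)}{2\beta+r_{k-1}}},
\]
where the suprema are over all $(J,g)$ with $(P,J,g)\in\cM(d,r,0)$.
\end{theorem}

This is proved in Section \ref{sec:fixed}. Note that the bound involves $r_{k-1}$ and not $r_k$. We do not determine the worst exponent for a fixed design.

\begin{remark}
Our upper bounds do not need the distinguishability condition of \citet{AGL}. They are more restrictive than theirs in other respects: the domain is a cube, the constants of the class are known, all candidates are examined, and $g$ is convex on the whole space. Without a condition on the inactive variables, convexity on $\Theta_r$ alone would not even make $f^*$ identifiable. To see this, take $x^{(1)}$ uniform on $[-2,12]$, $x^{(2)}=x^{(1)}-10$, and $g$ with wells of different depths at $0$ and $10$.
\end{remark}

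\section{Proofs}\label{sec:proofs}

The lower bounds share the following notation. Let $\mu=(\alpha+M)/4$, and let $\kappa\in(0,1/4]$ be a small constant. Call a smooth function on $\R^r$ a \emph{perturbation} if, for some $h\leq1$, its derivatives of order $i$ are bounded by $C\kappa h^{\beta-i}$ for $2\leq i\leq\ell+1$. Its Hessian is $O(\kappa)$, and so is the $(\beta-\ell)$-H\"older constant of its derivatives of order $\ell$. Since $\alpha<2\mu<M$, the sum of $\mu\|z\|^2$ and at most two perturbations belongs to $\cC_r$ when $\kappa$ is small. This remains true after composition with a linear map close enough to the identity.

In each dimension $s\geq1$, fix a smooth $\phi:\R^s\to[0,1]$ which vanishes outside the unit ball and satisfies $\phi(p)=(1+p_1)/2$ for $\|p\|\leq1/2$. For $s=0$, put $\phi=1/2$. Given $0\leq k\leq r$ and $h\leq1$, write $z=(u,v)\in\R^{r-k}\times\R^k$ and
\begin{equation}\label{eq:bump}
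b(u)=\kappa h^\beta\phi(u/h),\qquad g_0(z)=\mu\|z\|^2,\qquad\tilde g(z)=\mu\big(\|z\|^2+b(u)\big).
\end{equation}
Both functions satisfy (A1). If $k<r$, the gradient of $\tilde g$ vanishes at $(-\kappa h^{\beta-1}/4,0,\dots,0)$, where $\tilde g=\mu(\kappa h^\beta/2-\kappa^2h^{2\beta-2}/16)$. If $k=r$, then $\tilde g=g_0+\mu\kappa h^\beta/2$. Hence
\begin{equation}\label{eq:gap}
\begin{gathered}
\text{the two minima differ by at least }\mu\kappa h^\beta/4,\\
\text{and, if $k<r$, the first coordinates of the two minimizers differ by }\kappa h^{\beta-1}/4 .
\end{gathered}
\end{equation}
When $k<r$, variable $1$ will be active under all hypotheses, so that the loss for the minimizer is at least the squared error on this coordinate. Finally, put
\[
J_0=\{1,\dots,r\},\qquad J_1=\{1,\dots,r-k\}\cup\{r+1,\dots,r+k\}.
\]

\subsection{Proof of Theorem \ref{thm:two}}\label{sec:two}

Let $h=n^{-1/(2\beta+r')}$ and $\rho=h^{\beta/(q+1)}\leq h$. Fix a smooth $\chi:[0,\infty)\to[0,2]$ with $\chi(t)=1/t$ for $t\geq1$, and set
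\[
T(u,v)=v\sqrt{1-b(u)\rho^{-2}\chi(\|v\|^2/\rho^2)},\qquad\Phi(u,v)=(u,T(u,v)).
\]
With $\theta=\kappa h^\beta/\rho^2=\kappa\rho^{q-1}$, we have $T(u,v)-v=\rho\,\Psi(u/h,v/\rho)$, where
\[
\Psi(p,w)=\frac{-\theta\phi(p)\,w\chi(\|w\|^2)}{1+\sqrt{1-\theta\phi(p)\chi(\|w\|^2)}} .
\]
The functions $\phi(p)$, $\chi(\|w\|^2)$ and $w\chi(\|w\|^2)$ are bounded together with each of their derivatives, and the radicand is at least $1/2$. So each derivative of $\Psi$ is $O(\theta)$. As $\rho\leq h$, it follows that
\begin{equation}\label{eq:Phi}
\text{the derivatives of $\Phi-\mathrm{id}$ of order $i\in\{0,\dots,q\}$ are bounded by }C\kappa\rho^{q-i}\leq C\kappa .
\end{equation}

Choose a $d\times r$ matrix $A$, and denote by $A_S$ the submatrix formed by the rows in $S$. We require that $A_{J_0}=I_r$, that $A_{J_1}$ is close to $I_r$, and that $A_S$ is invertible whenever $\#S=r$. This is possible because each $\det A_S$ is a nonzero polynomial in the entries of the last $d-r$ rows. For $z\sim\mathcal N(0,I_r)$, let $P$ be the law of the vector $x$ given by
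\[
x^{(j)}=(A\Phi(z))_j\quad\text{if }r<j\leq r+k,\qquad x^{(j)}=(Az)_j\quad\text{otherwise}.
\]
Then $x_{J_0}=z$ and $x_{J_1}=A_{J_1}\Phi(z)$.

Take $\kappa$ small in terms of $A$. By \eqref{eq:Phi}, for every $S$ with $\#S=r$ we have $x_S=A_S(z+e_S(z))$, where $e_S$ is smooth, bounded by $1$ and $1/2$-Lipschitz, with bounded derivatives up to order $q$. So $z\mapsto z+e_S(z)$ is a diffeomorphism of $\R^r$ with Jacobian in $[2^{-r},2^r]$, and its inverse has bounded derivatives of orders $1,\dots,q$. This proves (a). For $S=J_0$ and $S=J_1$ the density bounds depend only on $r$, so (A3) holds by \eqref{eq:room}.

Let $g_1(z)=\tilde g(A_{J_1}^{-1}z)$. This function satisfies (A1), and \eqref{eq:gap} holds for $g_0$ and $g_1$ because $A_{J_1}$ preserves the first $r-k$ coordinates. With $t=\|v\|^2/\rho^2$,
\[
g_1(x_{J_1})-g_0(x_{J_0})=\mu\big(\|T(u,v)\|^2+b(u)-\|v\|^2\big)=\mu\,b(u)\big(1-t\chi(t)\big).
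\]
This is at most $\mu h^\beta$ in absolute value, and it vanishes unless $\|u\|\leq h$ and $\|v\|\leq\rho$. Therefore
\begin{equation}\label{eq:KL}
n\,\E\big(g_1(x_{J_1})-g_0(x_{J_0})\big)^2\leq Cnh^{2\beta+r-k}\rho^k=Cnh^{2\beta+r'}=C .
\end{equation}
Now (b) and (c) follow from \eqref{eq:gap} and Lemma \ref{lem:lecam}. \qed

\subsection{Proof of the lower bounds in Theorems \ref{thm:x} and \ref{thm:f}}\label{sec:lower}

It suffices to obtain the two terms of \eqref{eq:rate} separately.

\medskip\noindent\emph{Step 1: the oracle term.}
Use \eqref{eq:bump} with $k=0$ and $h=\delta_r$, the active set $J_0$, and the uniform design $P_{\rm u}$ on $[-2,2]^d$. Then $n\E(\tilde g-g_0)^2(x_{J_0})\leq Cnh^{2\beta+r}=C$. We conclude by \eqref{eq:gap} and Lemma \ref{lem:lecam}.

From now on, $k\geq1$ has the value given in the theorem. The large constant $d_0$ is chosen in Step 4.

\medskip\noindent\emph{Step 2: the second term for $d\leq d_0$.}
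Take the triples of Section \ref{sec:two} with $q=1$, and replace $P$ by $(1-\epsilon)P+\epsilon P_{\rm u}$, where $\epsilon=4^{r+1}\nu\leq1/2$. Then (A3) and (A4) hold. Under either hypothesis, the new law of the sample dominates $(1-\epsilon)^n$ times the old one. By \eqref{eq:KL}, the affinity of the two laws (see Lemma \ref{lem:lecam}) is at least $ce^{-2n\epsilon}$. Since $d$ is bounded, this gives the second term.

\medskip\noindent\emph{Step 3: a design with many proxies for $d>d_0$.}
We shall combine a second moment argument \citep{IS} with moment matching, as in \citet{WY}. With a small constant $c_1\leq1$ chosen below, put
\[
h=(c_1\log d/n)^{1/(2\beta+r_k)},\qquad\rho=h^{\beta/2}.
\]
Fix an integer $D$ with $\beta\gamma(D+1)\geq2(2\beta+r_k)$. Then $\rho^{2(D+1)}\leq n^{-2}$.

Let $V$ be the squared norm of a uniform point in the unit ball of $\R^k$. For $\theta\in[0,\kappa]$, there is a unique polynomial $\pi_\theta$ of degree at most $D$ such that
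\[
\E[\pi_\theta(V)Q(V)]=\E\Big[Q\Big(\frac{V-\theta}{1-\theta}\Big)\Big]\quad\text{for all polynomials $Q$ of degree at most $D$}.
\]
It is continuous in $\theta$ and $\pi_0=1$. Hence $1/2\leq\pi_\theta\leq2$ on $[0,1]$ if $\kappa$ is small. Let $\zeta_\theta$ have density $\pi_\theta(\|\cdot\|^2)$ with respect to the uniform law on the unit ball. By construction,
\begin{equation}\label{eq:moments}
\theta+(1-\theta)\|\zeta_\theta\|^2\text{ lies in $[0,1]$ and has the same first $D$ moments as }V .
\end{equation}

Put $b_0=0$ and $b_1=b$, and call $\{\|u\|\leq h,\ \|v\|\leq\rho\}$ the \emph{core}. For $e\in\{0,1\}$, a \emph{proxy of type $e$} of $(u,v)$ is the random vector
\[
w=\begin{cases}
v\sqrt{1-b_e(u)/\|v\|^2}&\text{outside the core},\\
\rho\sqrt{1-\theta}\,\zeta_\theta,\quad\theta=b_e(u)/\rho^2,&\text{in the core}.
\end{cases}
\]
Outside the core, $\|w\|^2+b_e(u)=\|v\|^2$. In the core, $\|w\|^2+b_e(u)$ is $\rho^2$ times the variable in \eqref{eq:moments}.

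Let $v$ be uniform on the ball of radius $2\sqrt k+1$ in $\R^k$. For fixed $\|u\|\leq h$, the first formula maps $\{\|v\|>\rho\}$ bijectively onto $\{\|w\|>\rho\sqrt{1-\theta}\}$, with Jacobian $(\|w\|/\|v\|)^{k-2}\in[2^{-k},2]$. The second formula spreads the remaining mass over the remaining ball. For $\|u\|>h$ we have $w=v$. Thus, for every $u$, the density of $w$ on $[-2,2]^k$ lies between two positive constants depending only on $r$.

We now define the design. Let $u$ be uniform on $[-2,2]^{r-k}$, let $v$ be as above, and let $\iota$ be a Bernoulli variable with mean $\epsilon$, all independent. The vector $x$ consists of:
\begin{itemize}
\item the $r-k$ coordinates of $u$;
\item $2K$ blocks $w^{e,m}\in\R^k$, for $e\in\{0,1\}$ and $1\leq m\leq K=\lfloor(d-r+k)/(2k)\rfloor$;
\item independent uniform variables on $[-2,2]$ in any remaining positions.
\end{itemize}
Given $\Xi=(u,v,\iota)$, the blocks are independent. If $\iota=0$, then $w^{e,m}$ is a proxy of type $e$ of $(u,v)$. If $\iota=1$, it is a proxy of type $e$ of $(u,v^{e,m})$, where $v^{e,m}$ is an independent copy of $v$. The hypotheses are
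\[
f_{e,m}(x)=\mu\big(\|u\|^2+\|w^{e,m}\|^2+b_e(u)\big).
\]
They satisfy (A1) and (A3), and the two types are separated as in \eqref{eq:gap}. On $\{\iota=1\}$ the blocks are independent given $u$. So (A4) holds for $\epsilon=C_r\nu$, with $C_r$ depending only on $r$, and $\epsilon\leq1/2$ by \eqref{eq:room}.

\medskip\noindent\emph{Step 4: the two types cannot be distinguished.}
We may reveal $\Xi$ with each observation. Let $Q_{e,m}$ be the law of $(\Xi,x,y)$ under $f_{e,m}$. The conditional law of $y$ given $\Xi$ does not depend on $m$. Let $\bar Q_e$ be the law under which $y$ has this conditional law and is independent of $x$ given $\Xi$.

The ratio $L_m=dQ_{e,m}/d\bar Q_e$ depends only on $(\Xi,w^{e,m},y)$. Under $\bar Q_e$ and given $(\Xi,y)$, the $L_m$ are independent with mean $1$. Thus $\int L_mL_{m'}\,d\bar Q_e=1$ for $m\neq m'$.

Given $\Xi$, the variable $f_{e,m}(x)$ lies in an interval of some length $\omega(\Xi)$. If $\iota=0$, this length is $0$ outside the core and at most $\mu\rho^2$ in the core, which has probability at most $Ch^{r_k}$. If $\iota=1$, it is at most $C$. The $\chi^2$ divergence is convex, and equals $e^{(a-a')^2/\sigma^2}-1$ between $\mathcal N(a,\sigma^2)$ and $\mathcal N(a',\sigma^2)$. Therefore
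\[
\int L_m^2\,d\bar Q_e-1\leq\E\big[e^{\omega(\Xi)^2/\sigma^2}-1\big]\leq C_1\big(h^{2\beta+r_k}+\epsilon\big),
\]
where $C_1\geq1$ does not depend on $c_1$. Take $c_1=1/(4C_1)$ and suppose first that $n\epsilon\leq c_1\log d$. The mixture $\mathbb M_e=K^{-1}\sum_mQ_{e,m}^{\otimes n}$ then satisfies
\[
\chi^2(\mathbb M_e,\bar Q_e^{\otimes n})\leq K^{-1}\exp\big(C_1n(h^{2\beta+r_k}+\epsilon)\big)\leq\sqrt d/K\leq C/\sqrt d .
\]

It remains to compare $\bar Q_0$ with $\bar Q_1$. Let $\varphi$ be the density of the noise. By Taylor's formula, $\varphi(\cdot-t)$ is within $C|t|^{D+1}$ in $L^1$ of $\sum_{i\leq D}(-t)^i\varphi^{(i)}/i!$. By \eqref{eq:moments}, the two conditional laws of $y$ given $\Xi$ are therefore within $C\rho^{2(D+1)}\leq Cn^{-2}$ in total variation when $\iota=0$. Averaging over $v$ gives the same bound when $\iota=1$. So $\bar Q_0^{\otimes n}$ and $\bar Q_1^{\otimes n}$ are within $C/n\leq C/\log d$.

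For $d_0$ large enough, we obtain $\aff(\mathbb M_0,\mathbb M_1)\geq1/2$. If instead $n\epsilon>c_1\log d$, then $\mathbb M_e$ dominates $(1-\epsilon)^n$ times its version with $\epsilon=0$, whence
\[
\aff(\mathbb M_0,\mathbb M_1)\geq\tfrac12e^{-2n\epsilon}\geq\tfrac12\,d\,e^{-(2+1/c_1)n\epsilon}.
\]
In both cases, \eqref{eq:gap} and Lemma \ref{lem:lecam} give the second term of \eqref{eq:rate}. \qed

\subsection{Proof of the upper bounds in Theorems \ref{thm:x} and \ref{thm:f}}\label{sec:upper}

Both losses of \eqref{eq:est} are bounded by a constant, so we may assume that $n\geq n_0$. Let $\Omega_1$ be the event that $J$ is admissible and $\|\nabla g(\hat z_J)\|\leq\alpha/8$. By Lemmas \ref{lem:adm} and \ref{lem:pilot},
\[
\PP(\Omega_1^c)\leq C\delta_r^{2\beta-2}\leq C\delta_r^\beta ,
\]
so the contribution of $\Omega_1^c$ is absorbed in the oracle terms.

\medskip\noindent\emph{Step 1: $J$ is accepted early.}
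Let $l_0$ be the least integer $l\geq1$ such that $\|\nabla g(\hat z_J)\|\leq l\delta_r^{\beta-1}$ and $|g(\hat z_J)-\hat g_J|\leq l\delta_r^\beta$. Lemma \ref{lem:pilot} gives $\E l_0^2\leq C$.

Condition on everything except $\xi_1,\dots,\xi_N$. On $\Omega_1$ and for $l\geq l_0$, the mean $\mathbf f$ of $(y_i)_{i\leq N}$ belongs to $H_{J,l}$. If $a\in H_{J,l}$ and $a'\in H_{S',l}$ are closest points, convexity gives $\langle\mathbf f-a,a-a'\rangle\geq0$. So $\mathbf f$ lies on the side of $a$ of the bisecting hyperplane, at distance at least $\|a-a'\|/2$ from it. Hence $J$ fails to beat $S'$ with probability at most $\exp(-\|a-a'\|^2/(8\sigma^2))$, and it fails to be accepted at level $l$ with probability at most $l^{-4}$.

Let $\Lambda=\max(l_0,l(J))$ and $\tau=\tau_\Lambda$. We have $\Lambda^2\leq l_0^2+\sum_{l\geq l_0}(l+1)^2\one\{J\text{ is not accepted at level }l\}$. Therefore, for all $t\geq0$,
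\begin{equation}\label{eq:tail}
\E[\Lambda^2\one_{\Omega_1}]\leq C,\qquad\E[(1+\tau^2)^2\one_{\Omega_1}]\leq C(\log d)^2,\qquad\PP(\Omega_1,\ \tau^2\geq t)\leq Cd^{\bar r}e^{-t/(16\sigma^2)}.
\end{equation}

\medskip\noindent\emph{Step 2: the errors on $\Omega_1$.}
Suppose that $\#S=r$ and that $G\in\cC_r$ satisfies \eqref{eq:H} at level $\Lambda$. By strong convexity, its minimizer $z_G$ satisfies $\|z-z_G\|\leq\|\nabla G(z)\|/\alpha$ and $G(z)-G(z_G)\leq\|\nabla G(z)\|^2/(2\alpha)$ for all $z$. Thus
\begin{equation}\label{eq:near}
\|z_G-\hat z_S\|\leq C\Lambda\delta_r^{\beta-1},\qquad|G(z_G)-\hat g_S|\leq C\Lambda^2\delta_r^\beta .
\end{equation}
This applies in particular to $S=J$ and $G=g$.

Now let $S$ be $\hat S$, or $\hat S_j$ for some $j\in J$, and suppose that $S\neq J$. Since $l(S)\leq l(J)$, both sets are accepted at level $\Lambda$. They cannot beat each other, so $H_{J,\Lambda}$ and $H_{S,\Lambda}$ are at distance less than $\tau$. There are thus functions $G_1$ and $G_2$, satisfying \eqref{eq:H} at level $\Lambda$ for $J$ and $S$ respectively, such that
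\[
\sum_{i\leq N}\big(G_1(x_{i,J})-G_2(x_{i,S})\big)^2<\tau^2 .
\]
By \eqref{eq:H}, their minimizers are within $1/8$ of the corresponding cubes. If $\tau^2\leq c_0n$, Lemma \ref{lem:sep} applies and gives $\#S=r$. Then $\#(S\setminus J)\leq\min(r,d-r)$. If $S=\hat S_j$, we have $j\in S\cap J$, and so $\#(S\setminus J)\leq\min(r-1,d-r)$.

Let $F\subset\Omega_1$ be the event that $\hat S$ or one of the $\hat S_j$, $j\in J$, differs from $J$. Combining Lemma \ref{lem:sep}(b) with \eqref{eq:near} for $g$, $G_1$ and $G_2$, we get on $\Omega_1$
\begin{equation}\label{eq:err}
\begin{aligned}
\|W(\hat x-x^*)\|^2&\leq C\Lambda^2\delta_r^{2\beta-2}+C\one_F\big((1+\tau^2)/n\big)^{(2\beta-2)/(2\beta+r_k)},\\
|\hat f^*-f^*|&\leq C\Lambda^2\delta_r^\beta+C\one_F\big((1+\tau^2)/n\big)^{\beta/(2\beta+r_k)},
\end{aligned}
\end{equation}
where in each line $k$ has the value given in the corresponding theorem. These bounds also hold when $\tau^2>c_0n$, by \eqref{eq:near} outside $F$ and by boundedness of the losses on $F$.

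\medskip\noindent\emph{Step 3: the probability of $F$.}
With $\eta$ from Lemma \ref{lem:sep}, fix a finite $\eta/2$-net of the $1/8$-neighbourhood of $\Theta_r$. For $z$ in the net, the product of the ball $B(z,\eta/2)$ with $[5/4,3/2]$ is contained in $\Theta_{r+1}'$. Let $\Omega_2$ be the event that, for every such $z$ and every $j\notin J$, this product contains $(x_{i,J},x_i^{(j)})$ for at least $cn\nu$ indices $i\leq N$. By (A4) and Chernoff's bound, $\PP(\Omega_2^c)\leq Cde^{-cn\nu}$.

On $F\cap\Omega_2$ we have $\tau^2\geq cn\nu$. This follows from Lemma \ref{lem:sep}(c) if $\tau^2\leq c_0n$, and from $\nu\leq1$ otherwise. By \eqref{eq:tail}, $\PP(F)\leq Cd^{2\bar r}e^{-cn\nu}$. After dividing $c$ by $2\bar r$, this gives
\[
\PP(F)^{1/2}\leq C\min(1,de^{-cn\nu}).
\]
Finally, take expectations in \eqref{eq:err}. The exponents of $(1+\tau^2)/n$ are at most $1$, so the Cauchy--Schwarz and Jensen inequalities, together with \eqref{eq:tail}, give both upper bounds. \qed

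\subsection{Proof of Theorem \ref{thm:fixed}}\label{sec:fixed}

We place defects at infinitely many scales. Each of them preserves $\|v\|$, so that radial functions do not reveal it. Put $R_1=1$. Given $R_j$, let $\lambda_j=\kappa R_j^{\beta-1}$, choose an integer $n_j\geq j$ such that
\[
h_j=n_j^{-1/(2\beta+r_{k-1})}\leq\lambda_j/2,
\]
and put $R_{j+1}=\min(\lambda_j/4,1/n_j)$. The shell $\Sigma_j=\{v\in\R^k:\ |\,\|v\|-\lambda_j|\leq h_j\}$ is contained in $\{R_{j+1}<\|v\|\leq R_j/2\}$, so the shells are disjoint. Fix a smooth radial function $\chi:\R^k\to[0,1]$ equal to $1$ for $\|v\|\leq1/2$ and to $0$ for $\|v\|\geq1$. Define
\[
F_j(u,v)=\|u\|^2+\|v\|^2-2\lambda_jv_1\chi(v/R_j),\qquad
b_j(u,v)=\kappa h_j^\beta\,\phi\Big(\frac u{h_j},\frac{\|v\|-\lambda_j}{h_j}\Big).
\]
The last term of $F_j$ is a perturbation at scale $R_j$. The function $b_j$ is one at scale $h_j$, because $\|v\|\geq h_j$ on its support. The minimizer of $F_j$ is $u=0$, $v=(\lambda_j,0,\dots,0)$. That of $F_j+b_j$ is obtained by subtracting $\kappa h_j^{\beta-1}/4$ from the first coordinate of $z$. So $\mu F_j$ and $\mu(F_j+b_j)$ satisfy (A1), and \eqref{eq:gap} holds for them with $h=h_j$.

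Outside the shells, put $T(u,v)=v$. For $v\in\Sigma_j$, write $v=\|v\|(t,\sqrt{1-t^2}\,\omega)$, where $t\in[-1,1]$ and $\omega$ is a unit vector of $\R^{k-1}$. Define $T(u,v)$ by keeping $\|v\|$ and $\omega$ and replacing $t$ by
\[
t'=t+\frac{b_j(u,v)}{2\lambda_j\|v\|}\min\Big(1,\frac{1-|t|}{\theta_j}\Big),\qquad\theta_j=\frac{h_j^\beta}{\lambda_j^2}\leq\frac14 .
\]
The factor in front of the minimum does not depend on $t$ and is at most $\kappa\theta_j$. Hence $t\mapsto t'$ fixes $\pm1$ and has slopes in $[3/4,5/4]$, and the ratios $(1\pm t')/(1\pm t)$ lie in the same interval. Under the uniform law on a sphere, the density of $t$ is proportional to $(1-t^2)^{(k-3)/2}$. So if $(u,v)$ is uniform on $[-2,2]^r$, the density of $(u,T(u,v))$ on this cube lies between two positive constants depending only on $r$. Let $P$ be the law of $x=(u,v,T(u,v),0,\dots,0)$. It satisfies (A3) for $J_0$ and $J_1$.

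For $n=n_j$, compare $f_0(x)=\mu F_j(x_{J_0})$ with $f_1(x)=\mu(F_j+b_j)(x_{J_1})$. Since $\|T(u,v)\|=\|v\|$,
\[
(f_1(x)-f_0(x))/\mu=b_j(u,v)-2\lambda_j\big(T_1(u,v)-v_1\big)\chi(v/R_j).
\]
If $\|v\|\leq R_{j+1}$, this is at most $4\lambda_jR_{j+1}\leq1/n_j$ in absolute value. If $\|v\|>R_{j+1}$ and $v\notin\Sigma_j$, it is zero: indeed $b_j=0$, and either $T(u,v)=v$ or $v$ lies in an earlier shell, where $\chi(v/R_j)=0$. If $v\in\Sigma_j$, it equals $b_j(u,v)\max(0,1-(1-|t|)/\theta_j)$. This is at most $h_j^\beta$, and it is nonzero with probability at most
\[
Ch_j^{r-k}\cdot h_j\lambda_j^{k-1}\cdot\theta_j^{(k-1)/2}=Ch_j^{r_{k-1}} .
\]
Thus $n_j\E(f_1(x)-f_0(x))^2\leq C$, and Lemma \ref{lem:lecam} completes the proof. \qed

\section{Technical lemmas}\label{sec:lemmas}

The first lemma is Le Cam's method; see \citet[Chapter 2]{T09}.

\begin{lemma}\label{lem:lecam}
Write $\aff(\mathbb M_0,\mathbb M_1)=\int\min(d\mathbb M_0,d\mathbb M_1)$, which is one minus the total variation distance. For $e\in\{0,1\}$, let $\mathbb M_e$ be a mixture of laws of the sample under which a real parameter equals $\vartheta_e$. For $p\in\{1,2\}$, the maximal $p$th moment of the error of any estimator of this parameter is at least
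\[
\tfrac12\big(|\vartheta_1-\vartheta_0|/2\big)^p\aff(\mathbb M_0,\mathbb M_1).
\]
For two regression functions $f_0,f_1$ with the same design, the affinity of the laws of the sample is at least $\frac12\exp\big(-n\E(f_1(x)-f_0(x))^2/(2\sigma^2)\big)$.
\end{lemma}

\begin{lemma}\label{lem:adm}
Under (A3) and for $n\geq n_0$, the set $J$ is admissible with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
A tube is the intersection of two sublevel sets of polynomials of degree at most $2\ell$. So the class of tubes has VC dimension at most $C$. Let $P_J$ be the law of $x_J$ and $P_N$ its empirical version. For such a class, the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL} and Sauer's lemma state that, with probability at least $1-1/N$, all its members $E$ satisfy
\[
|P_N(E)-P_J(E)|\leq C\sqrt{\max(P_N(E),P_J(E))\,(\log N)/N}.
\]
If $P_J(E)\geq\pl(\log n)^2/n$ and $n$ is large, this forces $P_N(E)/P_J(E)\in[1/2,2]$. Then \eqref{eq:adm} follows from (A3).
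\end{proof}

\begin{lemma}\label{lem:profile}
Let $G\in\cC_s$ with $s\leq\bar r$, and split the coordinates as $(u,v)$. Let $v^*(u)$ minimize $G(u,\cdot)$, and define the profile $m(u)=G(u,v^*(u))$. Then $v^*$ is $M/\alpha$-Lipschitz, $m$ is $\alpha$-strongly convex, and
\begin{equation}\label{eq:valley}
m(u)\leq G(u,v)\leq m(u)+\tfrac M2\|v-v^*(u)\|^2 .
\end{equation}
At any point $u_0$, the Taylor polynomials of $v^*$ and $m$ of degrees $\ell-1$ and $\ell$ have remainders at most $C\|u-u_0\|^{\beta-1}$ and $C\|u-u_0\|^\beta$ respectively.
\end{lemma}

\begin{proof}
The identity $\nabla_vG(u,v^*(u))=0$ gives \eqref{eq:valley}. Together with strong convexity, it also gives
\[
\alpha\|v^*(u)-v^*(u')\|\leq\|\nabla_vG(u,v^*(u'))\|\leq M\|u-u'\|.
\]
Partial minimization preserves the convexity of $G(u,v)-\frac\alpha2\|u\|^2$, so $m$ is $\alpha$-strongly convex. Its gradient $\nabla m(u)=\nabla_uG(u,v^*(u))$ is Lipschitz, which settles the case $\beta=2$.

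Let $\beta>2$, so that $\ell\geq2$. The Taylor polynomials of degree $\ell-2$ of the second derivatives of $G$ are bounded by $M+CL$ on unit balls, and hence have bounded coefficients. So the derivatives of $G$ of orders $2,\dots,\ell$ are bounded by $C$, and are therefore all $(\beta-\ell)$-H\"older with constant $C$. The implicit function theorem gives $Dv^*=-(\nabla^2_{vv}G)^{-1}\nabla^2_{vu}G$. By induction, the derivatives of $v^*$ of orders $1,\dots,\ell-1$ and those of $m$ of orders $2,\dots,\ell$ are polynomials in the entries of $(\nabla^2_{vv}G)^{-1}$ and in the derivatives of $G$ of orders $2,\dots,\ell$, evaluated at $(u,v^*(u))$. Since $\nabla_{vv}^2G\succeq\alpha I$ and $v^*$ is Lipschitz, they are $(\beta-\ell)$-H\"older with constant $C$. Taylor's formula concludes.
\end{proof}

The next lemma is the main step of the upper bounds. It uses the marginal counts \eqref{eq:adm} for each of two candidates, and nothing about their joint law.

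\begin{lemma}\label{lem:sep}
There are constants $c_0,\eta\in(0,1/8)$ such that the following holds for $n\geq n_0$. Let $S_1\neq S_2$ be admissible, with sizes $s_1$ and $s_2$. For $a\in\{1,2\}$, let $G_a\in\cC_{s_a}$ have minimum $G_a^*$, attained at a point $z_a$ within $1/8$ of $\Theta_{s_a}$. Assume that
\[
\Delta^2:=\sum_{i\leq N}\big(G_1(x_{i,S_1})-G_2(x_{i,S_2})\big)^2\leq c_0n .
\]

(a) The sizes $s_1$ and $s_2$ are equal.

(b) Let $I=S_1\cap S_2$, $k=\#(S_2\setminus S_1)$, $s'=s_1+k(\beta-2)/2$ and $\delta=((1+\Delta^2)/n)^{1/(2\beta+s')}$. Then
\[
\|z_{1,I}-z_{2,I}\|\leq C\delta^{\beta-1},\qquad|G_1^*-G_2^*|\leq C\delta^\beta .
\]

(c) For $j\in S_2\setminus S_1$, at most $\Delta^2/\eta^4$ indices $i\leq N$ satisfy both $\|x_{i,S_1}-z_1\|\leq\eta$ and $x_i^{(j)}\geq5/4$.
\end{lemma}

\begin{proof}
We first take $\eta$ small, and then $c_0$ small and $n_0$ large.

\emph{Coarse comparison.} Call $i\leq N$ good if $|G_1(x_{i,S_1})-G_2(x_{i,S_2})|\leq\eta^2$. At most $\Delta^2/\eta^4\leq c_0n/\eta^4$ indices are not good. By \eqref{eq:adm}, for each $a$ there are thus at least $\frac14N\pl\,|B(z_a,\eta)|$ good indices with $x_{i,S_a}\in B(z_a,\eta)$. Such an index for $a=1$ satisfies
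\[
G_2^*\leq G_2(x_{i,S_2})\leq G_1^*+(1+M/2)\eta^2 .
\]
By symmetry, $|G_1^*-G_2^*|\leq(1+M/2)\eta^2$. The same index therefore satisfies $G_2(x_{i,S_2})\leq G_2^*+(2+M)\eta^2$, and strong convexity gives
\begin{equation}\label{eq:coarse}
\|x_{i,S_2}-z_2\|\leq C_1\eta,\qquad C_1=\sqrt{2(2+M)/\alpha}.
\end{equation}
The upper count in \eqref{eq:adm} for $B(z_2,C_1\eta)$ now yields $\eta^{s_1}\leq C\eta^{s_2}$, with $C$ independent of $\eta$. For small $\eta$ this forces $s_1\geq s_2$, and (a) follows by symmetry. If $C_1\eta<1/8$, then \eqref{eq:coarse} gives $x_i^{(j)}<5/4$. So no index counted in (c) is good, which proves (c). Writing $u_a=z_{a,I}$, we also obtain $\|u_1-u_2\|\leq(1+C_1)\eta$.

\emph{Fine comparison.} Apply Lemma \ref{lem:profile} to $G_a$, where $u$ consists of the coordinates in $I$. This gives $v_a^*$ and a profile $m_a$ with minimizer $u_a$ and minimum $G_a^*$. Since $v_a^*$ is Lipschitz, for small $\eta$ we have
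\begin{equation}\label{eq:inside}
\{(u,v):\ \|u-u_1\|\leq\eta,\ \|v-v_a^*(u)\|\leq\eta\}\subset B(z_a,C\eta)\subset\Theta_{s_1}',\qquad a\in\{1,2\}.
\end{equation}
Let $h=C_2\delta$, where $C_2\geq1$ is chosen below. We have $h\leq\eta$ once $c_0$ is small and $n_0$ is large. Let $D=m_2-m_1$, and let $Q$ be its Taylor polynomial of degree $\ell$ at $u_1$. Then $|D-Q|\leq C_3h^\beta$ on $B=B(u_1,h)$. We claim that
\begin{equation}\label{eq:claim}
\sup_B|Q|\leq2(C_3+M)h^\beta .
\end{equation}

Suppose not. By equivalence of norms on polynomials, $\sup_B\|\nabla Q\|\leq Ch^{-1}\sup_B|Q|$. So there is a ball $B'=B(u_0,c_1h)\subset B$ on which $Q$ has constant sign and $|Q|\geq\frac12\sup_B|Q|$. On $B'$ we then have $D\geq Mh^\beta$ or $D\leq-Mh^\beta$. We treat the first case; in the second, exchange the indices $1$ and $2$ in the rest of this paragraph. Let $V$ be the Taylor polynomial of $v_1^*$ at $u_0$. As $\beta-1\geq\beta/2$, decreasing $c_1$ ensures that $\|v_1^*-V\|\leq h^{\beta/2}/2$ on $B'$. Consider the tube
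\[
E=\{(u,v):\ u\in B',\ \|v-V(u)\|\leq h^{\beta/2}/2\}.
\]
It lies in $\Theta_{s_1}'$ by \eqref{eq:inside}. Its volume is $c_2h^{s'}\geq c_2n^{-s'/(2\beta+s')}\geq(\log n)^2/n$. If $x_{i,S_1}\in E$, then \eqref{eq:valley} gives, whatever the coordinates of $x_i$ in $S_2\setminus S_1$ may be,
\[
G_2(x_{i,S_2})-G_1(x_{i,S_1})\geq m_2(x_{i,I})-m_1(x_{i,I})-\tfrac M2h^\beta\geq\tfrac M2h^\beta .
\]
By \eqref{eq:adm}, it follows that
\[
\Delta^2\geq c_3nh^{2\beta+s'}=c_3C_2^{2\beta+s'}(1+\Delta^2),
\]
where $c_3$ does not depend on $C_2$. For $C_2$ large this is impossible, which proves \eqref{eq:claim}.

From \eqref{eq:claim} we get $|D(u_1)|\leq Ch^\beta$ and $\|\nabla D(u_1)\|\leq Ch^{\beta-1}$. Since $\nabla m_1(u_1)=0$, we have $\nabla m_2(u_1)=\nabla D(u_1)$. The strong convexity of $m_2$ then gives
\[
\|u_1-u_2\|\leq Ch^{\beta-1},\qquad0\leq m_2(u_1)-G_2^*\leq Ch^{2\beta-2}\leq Ch^\beta .
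\]
As $m_2(u_1)-G_1^*=D(u_1)$, this proves (b). When $I$ is empty, the profiles are constants and the same argument applies.
\end{proof}

\section{Appendix}

We specify the local polynomial estimates of Section \ref{sec:pilot}, whose analysis is classical \citep{Sto}. Consider a block of $m\geq1$ observations and a point $z\in\Theta_s$, and put $h=m^{-1/(2\beta+s)}$. Let $U(w)$ be the vector of the monomials of degree at most $\ell$ in $w\in\R^s$, multiplied by $\one\{\|w\|\leq1\}$. Set
\[
U_i=U\Big(\frac{x_{i,S}-z}h\Big),\qquad B=\frac1{mh^s}\sum_iU_iU_i^\top,\qquad\hat\theta=B^{-1}\frac1{mh^s}\sum_iU_iy_i .
\]
Let $2\lambda_0$ be the smallest eigenvalue of $\pl\int UU^\top$. If $B$ has an eigenvalue below $\lambda_0$, we put $\hat\theta=0$ instead. The value at $z$ is estimated by the constant coefficient of $\hat\theta$, and the gradient by its linear coefficients divided by $h$.

\begin{lemma}\label{lem:pilot}
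Under (A1)--(A3), we have $\E\|\hat z_J-z^*\|^2\leq C\delta_r^{2\beta-2}$ and $\E|\hat g_J-g(\hat z_J)|^2\leq C\delta_r^{2\beta}$.
\end{lemma}

\begin{proof}
Take $S=J$ and a fixed $z\in\Theta_r$. Let $\theta$ be the vector of Taylor coefficients of $w\mapsto g(z+hw)$ at $0$. It is bounded by $C$, by (A1) and the proof of Lemma \ref{lem:profile}. By (A3), $\E B\succeq2\lambda_0I$, and each entry of $B$ has variance at most $C/(mh^r)=Ch^{2\beta}$. By Chebyshev's inequality, $B$ has an eigenvalue below $\lambda_0$ with probability at most $Ch^{2\beta}$. Outside this event,
\[
\|\hat\theta-\theta\|\leq\frac1{\lambda_0mh^r}\Big\|\sum_iU_i(R_i+\xi_i)\Big\|,
\]
where the Taylor remainders satisfy $|R_i|\leq Ch^\beta$ whenever $U_i\neq0$. The number of such indices is binomial with mean at most $Cmh^r$, and $mh^r\geq1$. Hence $\E\|\hat\theta-\theta\|^2\leq Ch^{2\beta}$, uniformly in $z$. This proves the second bound, because the block used for $\hat g_J$ is independent of $\hat z_J$, and $|g|\leq M(1+2r)$ on $\Theta_r$.

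The map $z\mapsto z-\nabla g(z)/M$ is $\varrho$-Lipschitz and fixes $z^*$, and the projection on $\Theta_r$ does not increase the distance to $z^*$. Each step uses a fresh block, so its gradient error has $L^2$ norm at most $Cm_t^{-a}$, where $a=(\beta-1)/(2\beta+r)<1/2$. We have $m_t\geq cn\varrho^t$ for $t\leq t_n$, and $\varrho^{t_n+1}\leq C/n$. By Minkowski's inequality,
\[
\big(\E\|\hat z_J-z^*\|^2\big)^{1/2}\leq C\varrho^{t_n+1}+C\sum_{t=0}^{t_n}\varrho^t(n\varrho^t)^{-a}\leq Cn^{-a}=C\delta_r^{\beta-1}.\qedhere
\]
\end{proof}

\end{document}
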